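\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Vcal}{\mathcal{V}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\tp}{^{\mathsf T}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Non-Obtuse Embeddings and the Error Rate\\ of Kernel Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
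Kernel discriminant analysis maximizes a Rayleigh quotient, but it is judged by its error rate. We determine the kernels for which the first criterion controls the second. Let $h$ be any classifier, $R(h)$ its error rate, and $\lambda(h)$ the regularized Rayleigh quotient of the two regions it defines. The kernel discriminant has error at most $R(h)+2/(4+\lambda(h))$, for all $h$, all data distributions and all regularization levels, if and only if the feature vectors of every finite set form a simplex without obtuse dihedral angles. The bound extends to any number of classes and to general losses. Gaussian and polynomial kernels can violate it by a constant. We construct smooth kernels, adapted to the input distribution, that satisfy it up to a small additive term, and we prove a finite-sample version. For normal inputs in any dimension and arbitrary labels, a reweighted polynomial kernel of degree $O(\varepsilon^{-3}\log(1/\varepsilon))$ comes within $\varepsilon$ of the best half-space. Earlier guarantees for thresholded least squares gave twice the optimal error. The exponent 3 is optimal among all polynomial kernels with a prescribed cutoff rule.
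\end{abstract}

\section{Introduction}

Kernel discriminant analysis (KDA) carries Fisher's method into the feature space of a kernel \citep{mika,baudat}. It embeds the data in a few dimensions by maximizing a Rayleigh quotient, and it classifies in that embedding. The method is equivalent to penalized least squares on the class indicators \citep{hbt}, so that training amounts to solving a linear system. Nothing in this computation refers to misclassification.

\citet{kll} described the population discriminants of polynomial and Gaussian kernels in terms of the moments and Fourier features of two classes. They closed with two problems. The first is to relate the Rayleigh quotient to the error rate of the induced classifier and to see how the relation depends on the kernel. The second is to combine the discriminants properly when there are more than two classes. This paper takes up both.

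Three kinds of bounds are available. Chebyshev inequalities bound the error by a decreasing function of a Fisher-type ratio \citep{lanckriet}. They say little when the classes overlap. Comparison inequalities for the squared loss \citep{zhang,bjm} bound the excess over the Bayes error, provided that the kernel approximates the posterior probability well. Agnostic bounds assume nothing about the posterior and compare the error with the least error, $\mathrm{opt}$, in a family of simple rules. For thresholded polynomial least squares, \citet{kkms} proved the bound $8\,\mathrm{opt}+\varepsilon$, and \citet{hs} improved it to $2\,\mathrm{opt}+\varepsilon$. The standard way to reach $\mathrm{opt}+\varepsilon$ is to change to the absolute loss \citep{kkms,kos,psw}. Multicalibration gives another way \citep{omni}. It follows from least squares over neural networks of all but a few sizes \citep{blasiok}, but those fits are not linear in the labels.

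Can Fisher's criterion itself deliver $\mathrm{opt}+\varepsilon$? We show that this is decided by the angles of the embedding. Call a kernel \emph{non-obtuse} if the feature vectors of each finite set are the vertices of a simplex with no obtuse dihedral angle. For such a kernel and two classes, the KDA rule $\hat h$ satisfies
\begin{equation}\label{eq:main}
R(\hat h)\le \inf_h\Big\{R(h)+\frac{2}{4+\lambda(h)}\Big\}
\end{equation}
under every data distribution. Here $R$ is the error rate, and $\lambda(h)$ is the Rayleigh quotient that the kernel would attain if the labels were assigned by $h$. Thus KDA competes with every rule whose regions the kernel separates well, however noisy or irregular the actual labels are. For any other kernel that distinguishes the inputs, there are a distribution and a regularization level at which KDA is worse than always guessing the larger class. With several classes, a single set of discriminant scores satisfies the analogous bound for every loss matrix at once.

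The usual smooth kernels are not non-obtuse, and we show how to repair them. Summing the powers of a data-normalized Gaussian kernel and slightly randomizing the cutoff restores \eqref{eq:main} up to a small term. For normal inputs this leads to a polynomial kernel of degree $d$ whose excess error over the best half-space is $O\{(\log d/d)^{1/3}\}$ in every dimension. We prove a lower bound of order $d^{-1/3}$ for every polynomial kernel of degree $d$ with a cutoff rule fixed in advance. Regression with the absolute loss attains $d^{-1/2}$ \citep{kkms,dkn}. In this setting the price of Fisher's criterion is therefore a change of exponent.

Several ingredients are classical. Non-obtuse simplices correspond to electrical networks \citep{fiedler,devriendt}, and the associated quadratic forms are the Dirichlet and resistance forms of \citet{bd} and \citet{kigami}. Their link with positivity of the resolvent belongs to that theory. Such forms underlie label propagation \citep{zhou}, for which oracle inequalities have been proved through surrogate losses \citep{jz,oberman}, and they have been studied in regression \citep{talwai}. Kernels built from noise and from powers of a Markov operator appear in \citet{ch}, \citet{dao} and \citet{zhai}. To our knowledge, inequality \eqref{eq:main}, its equivalence with the angle condition, its extension to smooth kernels, and the exponent $1/3$ are new.

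Section~\ref{sec:prelim} sets up the discriminants and reduces the error bounds to one inequality. Section~\ref{sec:main} treats non-obtuse, Gaussian-type and polynomial kernels in turn. Section~\ref{sec:ex} gives two exact examples, and Section~\ref{sec:disc} discusses what remains open. Each result is stated at the end of the derivation that proves it.

\section{Preliminaries}\label{sec:prelim}

We recall the least squares form of KDA in Section~\ref{sec:kda} and define the decision rules in Section~\ref{sec:rules}. Section~\ref{sec:cons} isolates the property of the scores behind all of our upper bounds.

\subsection{Kernel Discriminants and Rayleigh Quotients}\label{sec:kda}

Let $(X,Y)$ take values in $\Xcal\times\{1,\ldots,J\}$ with $J\ge2$. Write $\PP$ for the distribution of $X$ and $\eta(x)\in\RR^J$ for the vector of posterior class probabilities. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\PP)$, and $|\cdot|_1$ is the $\ell_1$ norm on $\RR^J$. Let $K(x,u)=\bphi(x)\tp\bphi(u)$ be a measurable kernel with a feature map $\bphi$ into a Hilbert space. We always assume $\EE K(X,X)<\infty$.

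Let $\Vcal$ be the closed span of the differences $\bphi(x)-\bphi(u)$. The candidate discriminants form the space $\Gcal$ of functions $g=\bv_g\tp\bphi+b$ with $\bv_g\in\Vcal$ and $b\in\RR$. The vector $\bv_g$ is determined by $g$. Put $N(f,g)=\bv_f\tp\bv_g$ and $N(g)=N(g,g)$. This is the usual kernel penalty with a free intercept.

For $\gamma>0$ and $u\in L^2(\PP)$, let $Su$ minimize $\|u-g\|^2+\gamma N(g)$ over $g\in\Gcal$. It is characterized by
\begin{equation}\label{eq:normal}
\langle u-Su,g\rangle=\gamma N(Su,g)\qquad\text{for all }g\in\Gcal .
\end{equation}
Hence $S$ is a self-adjoint linear contraction of $L^2(\PP)$, it satisfies $S1=1$, and it vanishes on functions orthogonal to $\Gcal$. The minimum value is $\langle u,u-Su\rangle$. We call $f=S\eta=(S\eta_1,\ldots,S\eta_J)$ the \emph{discriminant scores}.

The connection with Fisher's criterion is well known \citep{hbt}, and we need it only for two classes. Let the class proportions be $\pi_1,\pi_2$ and put $\kappa=\pi_1\pi_2$. The regularized Rayleigh quotient is
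\[
\lambda=\sup_{g}\frac{\Delta(g)^2}{W(g)},\qquad
\Delta(g)=\EE_1g-\EE_2g,\qquad
W(g)=\pi_1\Var_1g+\pi_2\Var_2g+\gamma N(g),
\]
where $g$ ranges over the nonconstant members of $\Gcal$. If we regress $1\{Y=1\}$ on $tg+b$, the penalized squared error at the best $b$ is $\kappa\{1-t\Delta(g)\}^2+t^2W(g)$. Its minimum over $t$ is $\kappa/\{1+\kappa\Delta(g)^2/W(g)\}$. Thus $S\eta_1$ maximizes the quotient whenever $\lambda>0$, and the least penalized error is $\kappa/(1+\kappa\lambda)$.

Now let $h$ be any measurable rule with finitely many values $a$, and let $1_a$ be the indicator of $\{h=a\}$. Let $\kappa_a$ and $\lambda_a$ be the quantities above when the two classes are $\{h=a\}$ and $\{h\neq a\}$, with $\lambda_a=\infty$ if $\kappa_a=0$. The remainder in our bounds is
\begin{equation}\label{eq:rho}
\rho(h):=\sum_a\langle 1_a,1_a-S1_a\rangle=\sum_a\frac{1}{\kappa_a^{-1}+\lambda_a}\le\sum_a\frac1{4+\lambda_a}.
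\end{equation}
It does not depend on the labels $Y$. For a rule with two values, both quotients equal a common $\lambda(h)$, and $\rho(h)\le 2/(4+\lambda(h))$.

\subsection{Decision Rules}\label{sec:rules}

A \emph{decision problem} consists of $M$ actions $a$ with loss vectors $\ell_a\in[0,1]^J$. The risk of a rule $h$ is $R(h)=\EE\,\ell_{h(X)}\tp\eta(X)$. The error rate is the case $M=J$ and $\ell_a(y)=1\{a\ne y\}$.

The \emph{plug-in rule} $\hat h_0$ chooses an action minimizing $\ell_a\tp f(x)$, with ties broken uniformly at random. For the error rate it picks the largest score. The \emph{soft rule} $\hat h_\tau$, for $\tau>0$, chooses $a$ with probability $w_a(f(x))$, where $w_a(z)\propto\exp(-\ell_a\tp z/\tau)$. With $\psi(z)=-\sum_aw_a(z)\ell_a$, we have
\[
R(\hat h_\tau)=-\EE\,\eta\tp\psi(f),\qquad R(\hat h_0)=\lim_{\tau\downarrow0}R(\hat h_\tau).
\]

We need three properties of $\psi$. Fix $z,z',e\in\RR^J$, draw $a$ from $w(z+t(z'-z))$, and set $U=-\ell_a\tp e$ and $V=-\ell_a\tp(z'-z)$. Differentiation gives
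\[
\frac{d}{dt}\EE_tU=\frac{\Cov_t(U,V)}{\tau},\qquad
\frac{d}{dt}\EE_tV=\frac{\Var_tV}{\tau},\qquad
\frac{d^2}{dt^2}\EE_tU=\frac{\EE_t(U-\EE_tU)(V-\EE_tV)^2}{\tau^2}.
\]
The variables $U$ and $V$ range over intervals of length at most $|e|_1$ and $|z'-z|_1$. So the first derivative is at most $|e|_1|z'-z|_1/(4\tau)$ in absolute value, and the second is nonnegative. The third is at most $|e|_1/\tau$ times the second in absolute value, which is a self-concordance property in the sense of \citet{bach}. Integrating over $0\le t\le 1$, with Taylor's formula for the last bound, proves the following.

\begin{lemma}\label{lem:psi}
For all $z,z',e\in\RR^J$,
\begin{itemize}
\item[(i)] $|e\tp\{\psi(z')-\psi(z)\}|\le |e|_1|z'-z|_1/(4\tau)$;
\item[(ii)] $(z'-z)\tp\{\psi(z')-\psi(z)\}\ge0$;
\item[(iii)] $|e\tp\{\psi(z')-\psi(z)-D\psi(z)(z'-z)\}|\le \tau^{-1}|e|_1\,(z'-z)\tp\{\psi(z')-\psi(z)\}$.
\end{itemize}
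\end{lemma}

\subsection{Conservative Scores}\label{sec:cons}

Call the scores \emph{conservative} if
\begin{equation}\label{eq:cons}
\EE\,(\eta-f)\tp\psi(f)\ge0 .
\end{equation}
This says that the risk of the soft rule is no larger than the scores themselves predict. The argument below is a one-sided form of the decomposition in \citet{lossoi}.

Assume \eqref{eq:cons}, and assume that $S$ preserves nonnegativity. For any $z$,
\[
\sum_aw_a(z)\ell_a\tp z=-\tau\log\sum_ae^{-\ell_a\tp z/\tau}-\tau\sum_aw_a(z)\log w_a(z)\le\min_a\ell_a\tp z+\tau\log M .
\]
For every rule $h$, self-adjointness of $S$ then gives
\[
R(\hat h_\tau)-\tau\log M\le\EE\min_a\ell_a\tp f\le\sum_a\langle1_a,S(\ell_a\tp\eta)\rangle
=R(h)+\sum_a\langle S1_a-1_a,\ell_a\tp\eta\rangle .
\]
Both $S1_a$ and $\ell_a\tp\eta$ take values in $[0,1]$. So the term with index $a$ is at most $\langle S1_a,1-1_a\rangle=\langle1_a,1_a-S1_a\rangle$. We record the conclusion.

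\begin{lemma}\label{lem:red}
If $S$ preserves nonnegativity and \eqref{eq:cons} holds, then every rule $h$ satisfies $R(\hat h_\tau)\le R(h)+\rho(h)+\tau\log M$.
\end{lemma}

\section{Error Rates of Kernel Discriminants}\label{sec:main}

Section~\ref{sec:nonobtuse} identifies the kernels that work for all distributions. Section~\ref{sec:noise} constructs smooth kernels that work for a given input distribution and all labels. Section~\ref{sec:poly} finds the degree that a polynomial kernel needs.

\subsection{Non-Obtuse Kernels}\label{sec:nonobtuse}

Assume here that distinct inputs have distinct feature vectors. Let $F\subset\Xcal$ be a finite set with at least two points whose feature vectors are affinely independent, and let $\Vcal_F$ be the span of their differences. For $x\in F$, let $\bn_x\in\Vcal_F$ be the gradient of the barycentric coordinate of the vertex $\bphi(x)$. It is an inward normal of the opposite facet. The facets opposite $x$ and $u$ meet at an angle of at most $\pi/2$ exactly when
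\[
c_{xu}:=-\bn_x\tp\bn_u\ge0 .
\]
The kernel is \emph{non-obtuse} if, for every finite $F$, the feature vectors are affinely independent and $c_{xu}\ge0$ for all $x\ne u$ in $F$.

Equivalently, the squared feature distance is an effective resistance on each finite set \citep{fiedler,devriendt}. Examples are the linear spline kernel $\min(x,u)$ on $[0,\infty)$, the length of the common path from the root in a weighted tree, and the pseudoinverse of the Laplacian of a connected weighted graph.

For any function $g$, the vector $\bv_g^F=\sum_{x\in F}g(x)\bn_x$ is the unique element of $\Vcal_F$ whose inner product with $\bphi(x)-\bphi(u)$ equals $g(x)-g(u)$ for all $x,u\in F$. Since $\sum_x\bn_x=0$,
\begin{equation}\label{eq:network}
N_F(g,g'):=(\bv_g^F)\tp\bv_{g'}^F=\sum_{\{x,u\}\subset F}c_{xu}\{g(x)-g(u)\}\{g'(x)-g'(u)\}.
\end{equation}

\subsubsection{Sufficiency of the Angle Condition}

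Let $K$ be non-obtuse. If $g\in\Gcal$, then $\bv_g^F$ is the orthogonal projection of $\bv_g$ on $\Vcal_F$. Hence $N_F(g)\le N(g)$, and $N_F(g,g')\to N(g,g')$ along the net of finite sets for $g,g'\in\Gcal$.

Conversely, suppose that $g$ is a function with $\sup_FN_F(g)<\infty$. For $F\subset F'$, the vector $\bv_g^F$ is the projection of $\bv_g^{F'}$, so their squared distance is $N_{F'}(g)-N_F(g)$. The vectors therefore form a Cauchy net. Its limit represents all differences $g(x)-g(u)$, so $g\in\Gcal$.

Now let $u$ be a vector of $k$ functions in $L^2(\PP)$ and put $g=Su$. Let $\Psi:\RR^k\to\RR^k$ be Lipschitz and monotone in the sense of Lemma~\ref{lem:psi}(ii). Because $c_{xu}\ge0$, formula \eqref{eq:network} bounds $N_F(\Psi_i(g))$ by a constant times $\sum_jN(g_j)$. So each $\Psi_i(g)$ belongs to $\Gcal$. The same formula and monotonicity give $\sum_iN_F(g_i,\Psi_i(g))\ge0$. Passing to the limit and using \eqref{eq:normal}, we obtain
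\begin{equation}\label{eq:kato}
\EE\,(u-g)\tp\Psi(g)=\gamma\sum_iN(g_i,\Psi_i(g))\ge0 .
\end{equation}

Take first $k=1$, $u\ge0$ and $\Psi(z)=\min(z,0)$. The left side of \eqref{eq:kato} is at most $-\|\min(g,0)\|^2$, so $S$ preserves nonnegativity. Take next $u=\eta$ and $\Psi=\psi$. Then \eqref{eq:kato} is \eqref{eq:cons}, for every $\tau>0$. Lemma~\ref{lem:red} with $\tau\downarrow0$ yields $R(\hat h_0)\le R(h)+\rho(h)$. A constant rule has $\rho(h)=0$, so in particular the plug-in rule is never worse than guessing the larger class.

\subsubsection{Necessity of the Angle Condition}

Assume only this last property, for two classes, finitely supported distributions and all $\gamma>0$. Let $\PP$ be uniform on a finite set $F$, so that $S$ is a symmetric matrix $S_\gamma$ with unit row sums. If $m=\eta_1-\eta_2$ is positive throughout $F$, then the constant rule is the only Bayes rule. The plug-in rule must agree with it, so $S_\gamma m\ge0$. By linearity and continuity, all entries of $S_\gamma$ are nonnegative.

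Let $\Pi$ be the orthogonal projection of $\RR^F$ on the restrictions of members of $\Gcal$. If $g\in\Gcal$ restricts to $\Pi u$, then minimality of $S_\gamma u$ gives $\|S_\gamma u-\Pi u\|^2\le\gamma N(g)$. Thus $S_\gamma\to\Pi$ as $\gamma\downarrow0$, and $\Pi$ also has nonnegative entries and unit row sums. For $g\in\Gcal$,
\[
0=g\tp(I-\Pi)g=\sum_{\{x,u\}\subset F}\Pi_{xu}\{g(x)-g(u)\}^2 .
\]
Since $\Gcal$ separates points, $\Pi=I$. So the feature vectors of $F$ are affinely independent.

The least penalty among members of $\Gcal$ with given values on $F$ is $N_F$. With $L=[\bn_x\tp\bn_u]$, it follows that
\[
S_\gamma=(I+\gamma|F|L)^{-1}=I-\gamma|F|L+O(\gamma^2).
\]
Nonnegativity of the off-diagonal entries forces $c_{xu}\ge0$. Together the two directions establish our main theorem.

\begin{theorem}\label{thm:char}
For a kernel with an injective feature map, the following are equivalent.
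\begin{itemize}
\item[(i)] The kernel is non-obtuse.
\item[(ii)] For every number of classes, every distribution with $\EE K(X,X)<\infty$, every $\gamma>0$, every decision problem and every rule $h$,
\[
R(\hat h_0)\le R(h)+\rho(h).
\]
\item[(iii)] For every finitely supported two-class distribution and every $\gamma>0$, the error rate of $\hat h_0$ is at most $\min(\pi_1,\pi_2)$.
\end{itemize}
\end{theorem}

Inequality \eqref{eq:main} follows from (ii) and \eqref{eq:rho}, and it implies (iii). It is therefore equivalent to all three statements.

\subsection{Gaussian-Type Discriminant}\label{sec:noise}

Where a feature map has a nonzero derivative, it sends three close collinear points to a nearly flat triangle. Such a kernel is not non-obtuse. We now let a smooth kernel depend on $\PP$, though not on the labels.

\subsubsection{Population Version}

Let $Z$ be a noisy observation of $X$, drawn from a strictly positive density $q(z|x)$. Put $q(z)=\EE\,q(z|X)$ and assume that
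\[
\chi:=\int\frac{\EE\,q(z|X)^2}{q(z)}\,dz<\infty .
\]
For example, let $Z=X+\omega G$ with $G$ standard normal in $\RR^p$, and suppose that $X$ lies within distance $r$ of its mean $\mu$. Jensen's inequality gives $q(z)\ge q(z|\mu)e^{-r^2/(2\omega^2)}$, and hence $\chi\le e^{3r^2/(2\omega^2)}$ in every dimension. An unbounded input can first be passed through a bounded transformation.

Define $Tu(x)=\EE\{\EE(u(X)\mid Z)\mid X=x\}$. This is the transition operator of the stationary chain $X_0,X_1,\ldots$ that adds noise and then redraws the input given the noisy observation. Its kernel with respect to $\PP$ is
\[
T(x,u)=\int\frac{q(z|x)\,q(z|u)}{q(z)}\,dz>0 .
\]
So $T$ is positive semidefinite with trace $\chi$, and its eigenvalue 1 is simple. Let $t_k\in(0,1)$ be its other positive eigenvalues, with orthonormal eigenfunctions $e_k$. Outside a $\PP$-null set, define the \emph{noise kernel}
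\begin{equation}\label{eq:noisekernel}
K(x,u)=\sum_k\frac{t_k}{1-t_k}\,e_k(x)e_k(u).
\end{equation}
On functions of mean zero, its integral operator is $T+T^2+T^3+\cdots$. For uniform inputs on a torus with wrapped Gaussian noise, $K$ is the sum of the centered periodic Gaussian densities with variances $2\omega^2,4\omega^2,6\omega^2,\ldots$.

Take $\gamma=1/\theta$ with $0<\theta<1$. Then $S$ multiplies $e_k$ by $\theta t_k/(\theta t_k+1-t_k)$, that is,
\begin{equation}\label{eq:geom}
S=\sum_{k\ge1}\theta(1-\theta)^{k-1}T^k .
\end{equation}
In particular $S$ preserves nonnegativity. With $\iota(h)=\Pr\{h(X_0)\ne h(X_1)\}$, a union bound gives
\begin{equation}\label{eq:rhonoise}
\rho(h)=\sum_{k\ge1}\theta(1-\theta)^{k-1}\Pr\{h(X_0)\ne h(X_k)\}\le\iota(h)/\theta .
\end{equation}

It remains to verify \eqref{eq:cons}. We cannot use \eqref{eq:kato}, because $\psi(f)$ need not lie in $\Gcal$. Put $u=\theta\eta+(1-\theta)f$, so that $f=Tu$ by \eqref{eq:geom}, and put $v(z)=\EE(u(X)\mid Z=z)$. Regard $u$ and $f$ as functions of $X$, and $v$ as a function of $Z$. Then $\EE(u\mid Z)=v$ and $\EE(v\mid X)=f$. These two identities give
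\begin{align*}
\theta\,\EE(\eta-f)\tp\psi(f)&=\EE(u-f)\tp\psi(f)=\EE(u-v)\tp\psi(f)=\EE(v-u)\tp\{\psi(v)-\psi(f)\}\\
&=\EE(v-f)\tp\{\psi(v)-\psi(f)\}\\
&\qquad+\EE(f-u)\tp\{\psi(v)-\psi(f)-D\psi(f)(v-f)\}.
\end{align*}
The derivative term could be inserted because it has mean zero given $X$. Both $\eta$ and $f$ are probability vectors, so $|f-u|_1=\theta|f-\eta|_1\le2\theta$. By Lemma~\ref{lem:psi}(iii), the right side is at least
\[
(1-2\theta/\tau)\,\EE(v-f)\tp\{\psi(v)-\psi(f)\},
\]
which is nonnegative for $\tau\ge2\theta$. Lemma~\ref{lem:red} now gives the next result.

\begin{theorem}\label{thm:noise}
For the noise kernel \eqref{eq:noisekernel} with $\gamma=1/\theta$, every posterior $\eta$, every decision problem and every rule $h$,
\[
R(\hat h_{2\theta})\le R(h)+\rho(h)+2\theta\log M\le R(h)+\iota(h)/\theta+2\theta\log M .
\]
\end{theorem}

The Bayes rule based on a random draw of $Z$ trivially has risk at most $R(h)+\iota(h)$. That rule, however, is not a function of a discriminant embedding of $x$. Theorem~\ref{thm:noise} shows that the $J-1$ free scores at $x$ are enough.

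\subsubsection{Sample Version}

The input distribution need not be known. Given independent observations $(X_i,Y_i)$, $i=1,\ldots,n$, put
\[
p_i(z)=\frac{q(z|X_i)}{\sum_kq(z|X_k)},\qquad T_i(x)=\int q(z|x)\,p_i(z)\,dz .
\]
Let $\delta_y$ be the $y$th unit vector. The scores of the empirical distribution solve
\begin{equation}\label{eq:sample}
\hat f(x)=\sum_{i}T_i(x)\{\theta\delta_{Y_i}+(1-\theta)\hat f(X_i)\}.
\end{equation}
This is an $n\times n$ linear system at the data points, and it then defines $\hat f$ everywhere. Equivalently, $\hat f(x)$ is the distribution of the last label visited by the following walk from $x$. At each step the walk draws $z$ given its current position, moves to observation $i$ with probability $p_i(z)$, and then stops with probability $\theta$.

We bound the risk of the soft rule with $\tau=2\theta$ by leaving one observation out. Take $n+1$ observations. Let $f^\circ$ be the scores computed from all of them and $f^{(i)}$ the scores computed without the $i$th. The expected risk at sample size $n$ equals the expected average loss of $f^{(i)}$ at $(X_i,Y_i)$.

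Theorem~\ref{thm:noise}, applied to the empirical distribution, bounds the average loss of $f^\circ$ at the data. We have
\[
\iota(h)=1-\sum_a\int\frac{\{\EE\,q(z|X)1_a(X)\}^2}{\EE\,q(z|X)}\,dz,
\]
and $(s,t)\mapsto s^2/t$ is convex. So the empirical value of $\iota(h)$ has expectation at most $\iota(h)$. The expected average loss of $f^\circ$ is therefore at most $R(h)+\iota(h)/\theta+2\theta\log M$.

Next we compare $f^\circ(X_i)$ with $f^{(i)}(X_i)$. Deleting observation $i$ replaces the distribution $p_\cdot(z)$ by its conditional distribution on the other indices. The two walks from $X_i$ can thus be coupled until the full walk first moves to $i$. The full-sample matrix $A=[T_k(X_i)]$ is symmetric, stochastic and positive semidefinite, so $(A^k)_{ii}\le A_{ii}$ for $k\ge1$. Hence
\[
\tfrac12|f^\circ(X_i)-f^{(i)}(X_i)|_1\le\sum_{k\ge1}(1-\theta)^{k-1}(A^k)_{ii}\le A_{ii}/\theta .
\]
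By Lemma~\ref{lem:psi}(i), the two losses at $(X_i,Y_i)$ differ by at most $A_{ii}/(4\theta^2)$.

Finally, fix $z$ and write $q_k=q(z|X_k)$ and $Q=\sum_kq_k$. Given the other $q_k$, the ratio $1/Q$ decreases in $q_i$. Chebyshev's association inequality under the size-biased law of $q_i$ gives
\[
\EE\frac{q_i^2}{Q}\le\frac{\EE q_i^2}{\EE q_i}\,\EE\frac{q_i}{Q}=\frac{1}{n+1}\,\frac{\EE q_i^2}{\EE q_i}.
\]
Integration over $z$ shows that $\EE A_{ii}\le\chi/(n+1)$. Combining the three estimates proves the following.

\begin{theorem}\label{thm:sample}
For every decision problem and every rule $h$, the soft rule based on the sample scores \eqref{eq:sample} satisfies
\[
\EE R(\hat h_{2\theta})\le R(h)+\frac{\iota(h)}{\theta}+2\theta\log M+\frac{\chi}{4\theta^2(n+1)} .
\]
\end{theorem}

\subsection{Polynomial Discriminant}\label{sec:poly}

In this subsection $X\sim N_p(0,I_p)$ and the posterior is arbitrary. Let $H_\bj$ be the products of probabilists' Hermite polynomials, so that the $H_\bj/\sqrt{\bj!}$ are orthonormal. Let $\Pi_d$ be the projection on polynomials of degree at most $d$.

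\subsubsection{A Reweighted Polynomial Kernel}

Say that a rule $h$ has \emph{boundary size} at most $\Gamma$ if $\Pr\{h(X)\ne h(X')\}\le\Gamma\sqrt t$ whenever $t>0$ and $X,X'$ are jointly normal, each standard, with cross-covariance $e^{-t}I_p$. For a rule with two values, this holds with $\Gamma$ equal to $\sqrt\pi$ times the Gaussian surface area of its boundary \citep[Corollary 14]{kos}. Half-spaces have $\Gamma\le1$, and signs of polynomials of degree $k$ have $\Gamma=O(k)$ \citep{kane}.

Choose the noise $Z=e^{-s/2}X+(1-e^{-s})^{1/2}G$. Then $TH_\bj=e^{-s|\bj|}H_\bj$ and $\chi=(1-e^{-s})^{-p}$. Truncating \eqref{eq:noisekernel} at degree $d$ gives the polynomial kernel
\begin{equation}\label{eq:polykernel}
K_{d,s}(x,u)=\sum_{1\le|\bj|\le d}\frac{1}{e^{s|\bj|}-1}\,\frac{H_\bj(x)H_\bj(u)}{\bj!}.
\end{equation}
If $f$ denotes the scores of the untruncated kernel at $\gamma=1/\theta$, then the scores of $K_{d,s}$ are $\Pi_df$.

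The states $X_0$ and $X_k$ of the chain have cross-covariance $e^{-sk}I_p$. So \eqref{eq:rhonoise} and Jensen's inequality give $\rho(h)\le\Gamma\sqrt{s/\theta}$ for the untruncated kernel. Above degree $d$, the multipliers of $S$ are at most $\theta/(e^{sd}-1)$. Since $\sum_y\|\eta_y\|\le\sqrt J$, we get
\[
\EE|f-\Pi_df|_1\le\frac{\theta\sqrt J}{e^{sd}-1}.
\]
By Theorem~\ref{thm:noise} and Lemma~\ref{lem:psi}(i), the soft rule of $K_{d,s}$ with $\tau=2\theta$ has risk at most
\[
R(h)+\Gamma\sqrt{s/\theta}+2\theta\log M+\frac{\sqrt J}{8(e^{sd}-1)} .
\]
For $s=\log(Jd)/d$, the last term is at most $1/d$. Taking $\theta=s^{1/3}$ balances the other two and gives the following bound.

\begin{theorem}\label{thm:upper}
Let $X\sim N_p(0,I_p)$, $d\ge2$ and $s=\log(Jd)/d<1$. Use the kernel \eqref{eq:polykernel} with $\gamma=s^{-1/3}$ and $\tau=2s^{1/3}$. For every $p$, every posterior, every decision problem and every rule $h$ of boundary size at most $\Gamma$,
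\[
R(\hat h_\tau)\le R(h)+(\Gamma+2\log M+1)\Big(\frac{\log(Jd)}{d}\Big)^{1/3}.
\]
\end{theorem}

For two classes and the error rate, the soft rule compares the discriminant with a logistic random threshold. The best deterministic threshold therefore satisfies the same bound.

\subsubsection{A Lower Bound for All Polynomial Kernels}

Let $J=2$ and $m=\eta_1-\eta_2$, so that $f_1-f_2=Sm$. Take any kernel whose features are polynomials of degree at most $d$, and any $\gamma\ge0$. For $\gamma=0$, let $S$ be the projection on $\Gcal$. We will use only the linearity of $S$ and the facts
\[
S1=1,\qquad\|Su\|\le\|\Pi_du\| .
\]
A \emph{cutoff rule} is a nondecreasing function $\sigma:\RR\to[-1,1]$. It assigns $x$ to class 1 with probability $\{1+\sigma(Sm(x))\}/2$. This covers fixed thresholds, random thresholds and the soft rule, for which $\sigma(\beta)=\tanh\{\beta/(2\tau)\}$. The error rate is $\{1-\langle m,\sigma(Sm)\rangle\}/2$.

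Suppose that this error is always within $\varepsilon/2$ of that of the best half-space. Then
\begin{equation}\label{eq:hyp}
\langle m,\sigma(Sm)\rangle\ge\langle m,h\rangle-\varepsilon
\end{equation}
for all $m$ with $|m|\le1$ and all half-space rules $h$ with values $\pm1$. By taking limits, $h$ may also be constant. We show that $d\ge c\varepsilon^{-3}$. Here $c$ and $C$ denote positive absolute constants that may change from line to line, and we may assume that $\varepsilon$ is below a small absolute constant. We may also assume $d\ge1/\varepsilon$. Indeed, the hypotheses persist when $d$ is replaced by $\max(d,\lceil1/\varepsilon\rceil)$, and $\lceil1/\varepsilon\rceil<c\varepsilon^{-3}$ for small $\varepsilon$.

The idea is that \eqref{eq:hyp} forces $S$ to resolve intervals of length about $\varepsilon$. A weak signal can then make the classifier change sign about $1/\varepsilon$ times. Next to each change we place labels that contradict the classifier and are almost invisible to moments of order $d$. Moment-matching labels are familiar from statistical query lower bounds \citep{dkpz}.

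\medskip\noindent\emph{Step 1: The cutoff is sharp.}
Apply \eqref{eq:hyp} to the constant $m=\beta$ with $0<|\beta|\le1$. This gives $|\sigma(\beta)-\sgn\beta|\le\varepsilon/|\beta|$. By monotonicity, $\sigma\le0$ on $(-\infty,-\varepsilon]$, and
\begin{equation}\label{eq:sharp}
|\sigma(\beta)-\sgn\beta|\le\varepsilon+\varepsilon/|\beta|\qquad\text{for all }\beta\ne0 .
\end{equation}

\medskip\noindent\emph{Step 2: Short intervals are resolved.}
Write $x=(t,x')$ with $t\in\RR$, and let $\nu$ be the standard normal density on $\RR$. We identify a set of values of $t$ with the corresponding slab in $\RR^p$. Let $I$ be a bounded interval of probability $8\varepsilon$, and let $I^-$ and $I^+$ be the half-lines on its two sides.

Each of the functions $m^\pm=1_I-1_{I^\pm}$ satisfies $m^\pm h=|m^\pm|$ for some half-space rule $h$. By \eqref{eq:hyp}, the nonnegative function $|m^\pm|-m^\pm\sigma(Sm^\pm)$ has mean at most $\varepsilon$. It is at least 1 on $I\cap\{Sm^\pm\le-\varepsilon\}$, so this set has probability at most $\varepsilon$. Now $m^++m^-=3\cdot1_I-1$ and $S1=1$. Hence $S1_I\ge(1-2\varepsilon)/3\ge1/4$ on $I$, outside a set of probability $2\varepsilon$. Also $\|S1_I\|^2\le\PP(I)$. We conclude that
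\begin{equation}\label{eq:resolve}
\PP(S1_I\ge1/4\mid I)\ge3/4,\qquad\PP(|S1_I|\ge1/8)\le64\,\PP(I).
\end{equation}

\medskip\noindent\emph{Step 3: Many sign changes.}
The interval $[0,1]$ has probability greater than $1/3$. Place in it $\lfloor1/(6144\varepsilon)\rfloor$ disjoint \emph{blocks}, each consisting of 256 consecutive intervals of probability $8\varepsilon$. Give these intervals independent random signs $\xi_I$. Let $\beta$ be independent of the signs and uniform on $[-101,101]$. Put
\[
w=\sum_I\xi_I1_I,\qquad g=Sw,\qquad b=\sgn(g-\beta),
\]
with the convention $\sgn0=1$.

Choose a block $B$ uniformly at random, and let $I$ be its first interval. Independently draw $t$ from $\nu$ conditioned on $I$, $t'$ from $\nu$ conditioned on $B$, and $x'$ from $N_{p-1}(0,I_{p-1})$. By \eqref{eq:resolve}, we have $S1_I(t,x')-S1_I(t',x')\ge1/8$ with probability at least $1/2$. On this event, whatever the other signs are, at least one value of $\xi_I$ makes $|g(t,x')-g(t',x')|\ge1/8$. So the last inequality has probability at least $1/4$.

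The first intervals of the blocks have total probability at least $1/1000$, and $\|g\|\le1$. Hence $|g(t,x')|>100$ has probability at most $1/10$. If $|g(t,x')|\le100$ and the two values of $g$ differ by at least $1/8$, then $\beta$ falls between them with probability at least $1/(8\cdot202)$. Therefore
\[
\Pr\{b(t,x')\ne b(t',x')\}\ge c_1:=1/(64\cdot202).
\]

Call $B$ \emph{mixed at} $x'$ if $b(\cdot,x')$ takes each of its two values on a subset of $B$ of normal probability at least $c_1\varepsilon$. If $B$ is not mixed, the chance that $t$ or $t'$ falls in the rarer subset is at most $c_1/4$. So $B$ is mixed with probability at least $3c_1/4$. Averaged over the signs, $\beta$ and $x'$, the number of mixed blocks is thus at least $c/\varepsilon$.

\medskip\noindent\emph{Step 4: An almost invisible perturbation.}
Fix a real even Schwartz function $V$ whose Fourier transform equals 1 on $[-1,1]$. Put $\Omega=2\sqrt d$ and $V_\Omega(t)=\Omega V(\Omega t)$. Define $Du=u-V_\Omega*u$, with convolution in the variable $t$. The operator $D$ is self-adjoint on $L^2(dt)$, and its norm on both $L^2(dt)$ and $L^\infty$ is at most $C_0=1+\int|V|$. Set
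\[
U(t,x')=b(t,x')\nu(t),\qquad r=-\frac{D^2U}{2C_0^2},\qquad\Ecal=\EE_{x'}\int(DU)^2\,dt .
\]
Since $\nu\le1$, we have
\begin{equation}\label{eq:r}
|r|\le\tfrac12,\qquad\langle r,b\rangle=-\frac{\Ecal}{2C_0^2},\qquad\|r\|^2\le\Ecal .
\end{equation}

We first bound $\Ecal$ from below. Let $B$ be mixed at $x'$. On $B$ we have $|U|\ge\nu(1)>1/5$, and $V_\Omega*U$ is Lipschitz in $t$ with constant $C\Omega$. If $V_\Omega*U$ has no zero in $B$, then its sign is opposite to that of $U$ on a subset of length at least $c_1\varepsilon$. There $|DU|\ge1/5$. If it has a zero in $B$, then $|V_\Omega*U|\le1/10$ on a subinterval of $B$ of length at least $c\min(\varepsilon,1/\Omega)$. There $|DU|\ge1/10$. Summing over the mixed blocks and using Step 3, we obtain
\begin{equation}\label{eq:Elower}
\EE_{\xi,\beta}\,\Ecal\ge c\min\{1,1/(\varepsilon\Omega)\}.
\end{equation}

We next show that $Sr$ is negligible. For each $x'$, the function $r(\cdot,x')$ has norm at most 1 in $L^2(dt)$, and its Fourier transform vanishes on $[-\Omega,\Omega]$. The Fourier transform of $H_k\nu$ has modulus $|\zeta|^ke^{-\zeta^2/2}$. By Plancherel's identity and the Cauchy--Schwarz inequality,
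\[
\sum_{k\le d}\frac{1}{k!}\Big(\int rH_k\nu\,dt\Big)^2
\le\frac1{2\pi}\int_{|\zeta|>\Omega}e^{-\zeta^2}\sum_{k\le d}\frac{\zeta^{2k}}{k!}\,d\zeta
\le\frac{2^d}{2\pi}\int_{|\zeta|>\Omega}e^{-\zeta^2/2}\,d\zeta\le e^{-d}.
\]
A polynomial of total degree at most $d$ has degree at most $d$ in $t$. Averaging over $x'$ therefore gives $\|Sr\|^2\le\|\Pi_dr\|^2\le e^{-d}$. As $d\ge1/\varepsilon$,
\begin{equation}\label{eq:invisible}
\PP(|Sr|>\varepsilon)\le e^{-d}/\varepsilon^2\le\sqrt\varepsilon .
\end{equation}

\medskip\noindent\emph{Step 5: The unfavorable labels.}
Take $m=\sqrt\varepsilon\,(w-\beta)+r$. Then $|m|\le102\sqrt\varepsilon+1/2\le1$ and $Sm=\sqrt\varepsilon\,(g-\beta)+Sr$. Wherever $|Sr|\le\varepsilon$, we claim that
\[
|\sigma(Sm)-b|\le\min\{2,\ \varepsilon+4\sqrt\varepsilon/|g-\beta|\}.
\]
This is trivial if $|g-\beta|<2\sqrt\varepsilon$. Otherwise $Sm$ has sign $b$ and modulus at least $\sqrt\varepsilon\,|g-\beta|/2$, and \eqref{eq:sharp} applies. The variable $\beta$ is independent of $g$ and has a bounded density. Squaring, integrating over $\beta$ and using \eqref{eq:invisible}, we find
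\begin{equation}\label{eq:close}
\EE_{\xi,\beta}\|\sigma(Sm)-b\|^2\le C\sqrt\varepsilon .
\end{equation}

One of the two constant rules has $\langle m,h\rangle\ge0$. So \eqref{eq:hyp} and \eqref{eq:r} give
\[
-\varepsilon\le\langle m,\sigma(Sm)\rangle\le102\sqrt\varepsilon-\frac{\Ecal}{2C_0^2}+\sqrt{\Ecal}\,\|\sigma(Sm)-b\| .
\]
It follows that $\Ecal\le C\sqrt\varepsilon+C\|\sigma(Sm)-b\|^2$. Taking expectations and comparing \eqref{eq:close} with \eqref{eq:Elower}, we get $\min\{1,1/(\varepsilon\Omega)\}\le C\sqrt\varepsilon$. For small $\varepsilon$ this means $\Omega\ge c\varepsilon^{-3/2}$, or $d\ge c\varepsilon^{-3}$. This proves the following theorem.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $p,d\ge1$ and $X\sim N_p(0,I_p)$. For every kernel with polynomial features of degree at most $d$, every $\gamma\ge0$ and every cutoff rule, there is a two-class posterior for which the error rate of the kernel discriminant exceeds that of some half-space by at least $cd^{-1/3}$.
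\end{theorem}

By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the least degree at which some kernel and cutoff rule guarantee $\mathrm{opt}+\varepsilon$ against half-spaces lies between $c\varepsilon^{-3}$ and $C\varepsilon^{-3}\log(1/\varepsilon)$ for small $\varepsilon$.

\section{Examples}\label{sec:ex}

Two small examples show that the standard kernels can miss \eqref{eq:main} by a constant and that its remainder cannot be reduced.

\subsection{Standard Gaussian and Polynomial Kernels}

Theorem~\ref{thm:char} concerns the plug-in threshold, whereas in practice the threshold is often tuned. Tuning does not rescue the bound. Suppose that $\bphi$ is differentiable at $x_0\in\RR^p$ and that its derivatives in two directions $u_1,u_2$ are linearly independent. For $p\ge2$, this holds for the Gaussian kernel and for the homogeneous and inhomogeneous polynomial kernels at any $x_0\ne0$.

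Put equal mass on the six points $x_0+t(iu_1+ju_2)$, where $i=\pm1$ and $j\in\{-1,0,1\}$. The centered Gram matrix is $t^2\{G_0+o(1)\}$ as $t\to0$, and the range of $G_0$ is spanned by the coordinate functions $i$ and $j$. Set $\gamma=\alpha t^2$, and let first $t\to0$ and then $\alpha\to0$. The operator $S$ converges to the projection on the span of $1$, $i$ and $j$. For the function $m=\eta_1-\eta_2$ in Table~\ref{tab:six}, this projection is $5i/12+7j/16$.

\begin{table}[ht]
\centering
\caption{Posterior differences and limiting discriminant values at six points.}\label{tab:six}
\medskip
\begin{tabular}{c|cccccc}
\hline\hline
$(i,j)$&$(-1,-1)$&$(-1,0)$&$(1,-1)$&$(-1,1)$&$(1,0)$&$(1,1)$\\ \hline
$m$&$-1$&$-1/8$&$1/8$&$-1/8$&$1/8$&$1$\\
$48\lim Sm$&$-41$&$-20$&$-1$&$1$&$20$&$41$\\ \hline
\end{tabular}
\end{table}

The Bayes rule $h=i$ is a half-space. The indicators of its regions lie in the limiting span, so $\rho(h)\to0$. Yet the discriminant puts the two middle points in the wrong order. Every threshold rule disagrees with $h$ at one point at least, which costs at least $(1/6)(1/8)$.

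\begin{proposition}\label{prop:smooth}
Suppose that the feature map has a derivative of rank at least two at some point. For every $\varepsilon>0$ there are a two-class distribution and $\gamma>0$ such that the Bayes rule $h$ is a half-space with $\rho(h)\le\varepsilon$, while every threshold rule based on the kernel discriminant has error at least $R(h)+1/48$.
\end{proposition}

\subsection{Sharpness of the Remainder}

Take $K(x,u)=\min(x,u)$ and the four points $0$, $t$, $t+1/t$ and $2t+1/t$, with labels $1,1,2,2$. Fix $q\in(0,1)$ and a small $\delta>0$. Give the points masses
\[
\frac{1-q}2-\delta,\qquad\frac q2+\delta,\qquad\frac q2-\delta,\qquad\frac{1-q}2+\delta .
\]
The classes are balanced, so the rule $h$ that returns the label has $R(h)=0$ and $\rho(h)=2/(4+\lambda(h))$.

The penalty is the sum of the squared increments divided by the gaps. As $t\to\infty$ with $\gamma$ fixed, $S$ therefore tends to the operator that averages over the two middle points and leaves the others unchanged. The error of $\hat h_0$ tends to $q/2-\delta$, and $\rho(h)$ tends to $q/2-2\delta^2/q$. Letting $\delta\to0$ shows that \eqref{eq:main} is attained in the limit at every value of $\lambda(h)$ in $(0,\infty)$.

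\section{Discussion}\label{sec:disc}

We have characterized the kernels for which Rayleigh quotients control the error rate in the sense of \eqref{eq:main}. The condition concerns the penalty as much as the span of the features. The kernel \eqref{eq:polykernel} and the kernel $(1+x\tp u)^d$ generate the same polynomials and have the same unregularized population discriminant. The guarantee of Theorem~\ref{thm:upper} comes from the weights, which are nearly proportional to $1/k$ on the Hermite components of low degree $k$. Likewise, the noise kernel combines a whole sequence of bandwidths. This gives a concrete form to the compositional view of kernels suggested by \citet{kll}.

The results have limits. The bounds are useful only when some good rule has large Rayleigh quotients, and the constant $\chi$ in Theorem~\ref{thm:sample} can be very large for weak noise. Theorem~\ref{thm:upper} does not give a faster learning algorithm than regression with the absolute loss. Proposition~\ref{prop:smooth} concerns a particular regularization level and does not contradict the consistency of a suitably tuned Gaussian kernel.

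Two questions about polynomial kernels remain. A factor $(\log d)^{1/3}$ separates our upper and lower bounds on the excess error. In addition, Theorem~\ref{thm:lower} fixes the kernel, the regularization level and the cutoff rule before the labels are seen. In one dimension, the linear kernel with a tuned threshold and orientation already finds the best half-line. We do not know whether tuning on the labels can improve the exponent $1/3$ uniformly in the dimension.

\end{document}
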